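# Optimal Price Coordination of Mirror Ascent Learners with Unequal Step Sizes in Games with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider concave games with affine coupling constraints, played by mirror ascent learners. Each agent has her own regularizer, noisy gradients, and her own step sizes, which decay between $t^{-p}$ and $t^{-q}$. A coordinator observes only the resource loads and broadcasts prices. We determine how fast a coordinator can lead the actual play to a strongly stable generalized Nash equilibrium, uniformly over games and population sizes. The optimal mean squared error is $T^{-\max\{\alpha,0\}+o(1)}$, where $\alpha=\min\{p,1-q\}-(1-c)(1-p)$ and $1/c$ is the condition number of the part of the interaction that the loads do not reveal. One parameter-free price rule attains this rate, and no rule does better. For games that are aggregative in the loads we have $c=1$, and the rule tolerates all exponents in $(0,1)$. In contrast, rules that price only overloaded resources can fail on such games whenever $p<q$, even without noise.

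## I. Introduction

In smart grids and communication networks, many selfish agents share resources of limited capacity. A standard model for such an agent is online mirror ascent: she adds up her payoff gradients in a score and maps the score to an action. The operator of the system chooses neither her regularizer nor her step sizes. It can only measure loads and set prices.

Tampubolon and Boche [1] proposed a price update for this setting and studied its asymptotic behavior under exact gradients and one common step size. They asked what happens when the step sizes differ, when the gradients are noisy, and in finite time.

In this work we answer these questions together for strongly stable equilibria. Let the step sizes decay between $t^{-p}$ and $t^{-q}$, where $0\le p\le q<1$. Let $c\in(0,1]$ be the inverse condition number of the hidden part of the game, defined in Section III, and set

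$$\alpha_0:=\min\{p,1-q\},\qquad \alpha:=\alpha_0-(1-c)(1-p).\tag{1}$$

Here $\alpha_0$ is the usual exponent of the average regret. The second term turns out to be the exact cost of passing from averages to actual play. We prove three statements.

- A single price rule, which knows no parameter of the game or of the agents, achieves mean squared error $T^{-\alpha+o(1)}$ for arbitrary mirror maps (Theorem 5).
- No price rule has a better exponent. For $\alpha<0$ the worst-case error does not tend to zero (Theorem 8).
- Slack resources have to be priced. For all $p<q$, a rule that does not price them has constant worst-case error on a class of linear, strongly monotone games on which our rule achieves $T^{-\alpha_0+o(1)}$ (Theorem 9).

The mechanism is as follows. An agent whose score lies far outside her action set stores a large Fenchel coupling, although her action may be close to equilibrium. A non-potential interaction can pass this stock to other agents, who spend it faster and at a larger amplitude. Prices can damp the transfers that appear in the loads, and $c$ measures the efficiency of the remaining ones.

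### Relation to Prior Works

Mirror ascent in variationally stable games is analyzed in [3]. The works [1], [2] add coupling constraints. They use a common step size and a reciprocity condition, and the finite-time bound of [2] concerns the constraint violation of the time average. Price control of projected gradient learners is studied in [7].

Last-iterate rates for general Bregman geometries are given in [4], [5]. They are local, use a common step size, and depend on the geometry of the regularizer at the particular solution. Our bound is global and needs no such information. The authors of [6] show that optimistic score-based learning has no game-independent last-iterate rate in zero-sum games. We follow their notion of a uniform rate, and the idea that accumulated scores cause late excursions is theirs.

Comparing the play with its own earlier iterates is a technique from convex minimization [8], [9]. The correction term that extends it to games is suggested by the fact that the identity minus the Cesàro operator is an isometry of $L^2(0,\infty)$ [12]. Damping by a running average appears in [10], [11] as a modification of the agents' own dynamics. Here it is applied by the coordinator, and only to the loads.

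### Basic Notations

All norms are Euclidean or the induced operator norms. $\Pi_{\mathcal Z}$ is the projection onto $\mathcal Z$, and $[\cdot]_+$ is the componentwise positive part. For random vectors we write $\langle\!\langle x,y\rangle\!\rangle:=\mathbb E\langle x,y\rangle$ and $|||x|||^2:=\mathbb E\|x\|^2$. A field $v$ is $\mu$-strongly monotone if $\langle v(x)-v(y),x-y\rangle\le-\mu\|x-y\|^2$.

## II. Model Descriptions

Agent $i\in[N]$ chooses $x^{(i)}$ from a compact convex set $\mathcal X_i\subset\mathbb R^{D_i}$, and $\mathcal X:=\prod_i\mathcal X_i$. Her utility $u_i$ is concave in $x^{(i)}$, and $v:=(\nabla_{x^{(i)}}u_i)_i$ is continuous. The load on the $M$ resources is $Ax=\sum_iA_ix^{(i)}$, and the feasible set is $\mathcal Q:=\{x\in\mathcal X:Ax\le b\}$.

### Mirror Map and Fenchel Coupling

Agent $i$ has a continuous, $1$-strongly convex regularizer $\psi_i$ on $\mathcal X_i$. Her mirror map and Fenchel coupling are

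$$\Phi_i(y):=\arg\max_{x\in\mathcal X_i}\{\langle y,x\rangle-\psi_i(x)\},\qquad F_i(z,y):=\psi_i(z)+\psi_i^*(y)-\langle y,z\rangle .$$

This covers the Euclidean projection and the logit choice. By definition, $F_i(\Phi_i(y),y)=0$.

**Proposition 1** ([3]). *For all $z\in\mathcal X_i$ and all $y,y'$:*

1. $F_i(z,y)\ge\frac12\|\Phi_i(y)-z\|^2$;
2. $F_i(z,y')\le F_i(z,y)+\langle y'-y,\Phi_i(y)-z\rangle+\frac12\|y'-y\|^2$.

### Algorithm

Set $\rho_t:=1+\log t$, $\eta_t:=\rho_t^2/(2t)\le1$ and $\Lambda_t:=\{\lambda\in\mathbb R^M_{\ge0}:\|\lambda\|\le\rho_t\}$.

> **Algorithm 1: Mirror ascent with damped prices**
>
> Start from deterministic scores $Y_1^{(i)}$, and let $\bar l_1$ be the first observed load. For $t=1,2,\dots$:
>
> 1. Agent $i$ plays $X_t^{(i)}=\Phi_i(Y_t^{(i)})$.
> 2. The coordinator observes $AX_t$ and broadcasts
> $$\lambda_t=\lambda_t^++\rho_t(AX_t-\bar l_t),\qquad \lambda_t^+=\Pi_{\Lambda_t}\big(t(AX_t-b)\big).$$
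> 3. The coordinator sets $\bar l_{t+1}=\bar l_t+\eta_t(AX_t-\bar l_t)$.
> 4. Agent $i$ observes $\hat v_t^{(i)}$ and sets $Y_{t+1}^{(i)}=Y_t^{(i)}+\gamma_t^{(i)}(\hat v_t^{(i)}-A_i^T\lambda_t)$.

The second part of the price is a surcharge when a load exceeds its running average, and a rebate when it falls below. The first part maximizes over $\Lambda_t$ the augmented Lagrangian term $\langle\lambda,AX_t-b\rangle-\frac{\theta_t}{2}\|\lambda\|^2$ of [1], with $\theta_t=1/t$. Since $\max_{\lambda\in\Lambda_t}\langle\lambda,r\rangle=\rho_t\|[r]_+\|$, we have for all $z\in\mathcal X$:

$$\langle\lambda_t^+,A(X_t-z)\rangle\ge\rho_t\|[AX_t-b]_+\|-\rho_t\|[Az-b]_+\|-\frac{\rho_t^2}{2t}.\tag{2}$$

One constant $B\ge1$ will bound all quantities that do not affect the exponent.

**Assumption 1.** We have $\operatorname{diam}\mathcal X\le B$ and $\|A\|\le B$. For a filtration $(\mathcal F_t)$, the feedback $\hat v_t$ is $\mathcal F_{t+1}$-measurable, with $\mathbb E[\hat v_t|\mathcal F_t]=v(X_t)$ and $\mathbb E[\|\hat v_t\|^2|\mathcal F_t]\le B^2$.

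**Assumption 2.** The step sizes are deterministic, $\gamma_1^{(i)}=\gamma$, $\gamma_t^{(i)}\le\gamma t^{-p}$, and $t^q\gamma_t^{(i)}$ is nondecreasing.

The main example is $\gamma_t^{(i)}=\gamma t^{-p_i}$ with $p_i\in[p,q]$. Smaller individual prefactors can be absorbed into the regularizers.

## III. Variational Description of the Equilibrium

**Assumption 3** (Strong stability). There are $x_*\in\mathcal Q$ and $\lambda_*\ge0$ with $\langle\lambda_*,Ax_*-b\rangle=0$ such that for all $x\in\mathcal X$:

$$\langle v(x_*)-A^T\lambda_*,x-x_*\rangle\le0,\qquad \langle v(x_*)-v(x),x-x_*\rangle\ge\tfrac1B\|x-x_*\|^2.\tag{3}$$

Moreover, $\|\lambda_*\|\le B$ and $\sum_iF_i(x_*^{(i)},Y_1^{(i)})\le B$.

Then $x_*$ is the unique solution of the variational inequality for $v$ on $\mathcal Q$, and hence a generalized Nash equilibrium. Such a pair exists in every strongly monotone game satisfying Slater's condition [13]. The first inequality in (3) gives

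$$\langle v(x_*),x-x_*\rangle\le\langle\lambda_*,Ax-b\rangle\le B\|[Ax-b]_+\|.\tag{4}$$

Next we split the game into a potential part, a part that passes through the loads, and a hidden part.

**Assumption 4.** We have $v(x_*)-v(x)=\nabla h(x)+Z(x)+H(x)$ on $\mathcal X$, where $h$ is convex and differentiable with $h\ge h(x_*)=0$. For some $0<\mu\le L$, all $x\in\mathcal X$ and all vectors $y$:

$$|\langle Z(x),y\rangle|\le B\big(\|A(x-x_*)\|\|y\|+\|x-x_*\|\|Ay\|\big),\tag{5}$$

$$\langle H(x),x-x_*\rangle\ge\mu\|x-x_*\|^2,\qquad\|H(x)\|\le L\|x-x_*\|.\tag{6}$$

We set $c:=\mu/L$.

**Remark 1.** The following cases are covered, for a suitable $B$.

(a) If $v$ is $\mu$-strongly monotone and $L$-Lipschitz, take $h=0$ and $Z=0$.

(b) Let $v(x)=v_0-Jx$ be strongly monotone, and let $P$ project onto $\ker A\neq\{0\}$. Let $\mu$ and $L$ be the monotonicity modulus and the norm of $PJP$ on $\ker A$. Take $h=0$ and $H(x)=(PJP+\mu(I-P))(x-x_*)$. Then (5) holds, because $\|(I-P)y\|$ is bounded by a multiple of $\|Ay\|$. So only directions that leave all loads unchanged enter $c$.

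(c) Call the game *load-aggregative* if $v(x)=\mathsf V(x,Ax)$, where $\mathsf V$ is Lipschitz in its second argument and $\mathsf V(\cdot,Ax_*)=-\nabla\Psi$ for a $\mu$-strongly convex $\Psi$. Take $H(x)=\mu(x-x_*)$, $Z(x)=\mathsf V(x,Ax_*)-\mathsf V(x,Ax)$ and
$$h(x)=\Psi(x)-\Psi(x_*)-\langle\nabla\Psi(x_*),x-x_*\rangle-\tfrac\mu2\|x-x_*\|^2.$$
Thus $c=1$, although the game need not have a potential.

**Remark 2.** The convergence result of [1] requires a nonempty variationally stable set for the field $\tilde v(x,\lambda)=(v(x)-A^T\lambda,Ax-b)$. This means that $\langle(x,\lambda)-(\bar x,\bar\lambda),\tilde v(x,\lambda)\rangle\le0$ for each point $(\bar x,\bar\lambda)$ of the set, with equality exactly on the set. Under Slater's condition this excludes binding constraints. Indeed, if constraint $j$ binds at $\bar x$, the equality case puts $(\bar x,\bar\lambda+se_j)$ in the set for all $s>0$. Testing this point against a Slater point with $\lambda=0$ gives a contradiction for large $s$. Assumption 3 allows binding constraints.

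## IV. Bounds for the Iterates via Fenchel Coupling

In this section and the next, Assumptions 1–4 hold. Constants $C$ may change from line to line. They, the $o(1)$ terms, and the meaning of "large $T$" depend only on $\mu,L,B,\gamma,p,q$.

Put $x_t:=X_t-x_*$, $a_t:=Ax_t$, $\bar a_t:=\bar l_t-Ax_*$ and $w_t:=t^{-q}$. To handle the unequal step sizes, we use the weighted couplings

$$V_t(z):=\sum_i\frac{w_t}{\gamma_t^{(i)}}F_i(z^{(i)},Y_t^{(i)}),\qquad V_t^+(z):=\sum_i\frac{w_t}{\gamma_t^{(i)}}F_i(z^{(i)},Y_{t+1}^{(i)}).$$

By Assumption 2, $V_{t+1}\le V_t^+$. Since $\bar l_t\in A\mathcal X$, we have $\|\lambda_t\|\le C\rho_t$. So Proposition 1 gives, for every $\mathcal F_t$-measurable $z\in\mathcal X$:

$$\mathbb EV_t^+(z)\le\mathbb EV_t(z)+w_t\langle\!\langle v(X_t)-A^T\lambda_t,X_t-z\rangle\!\rangle+C\rho_t^2w_tt^{-p}.\tag{7}$$

We first show that the running average approaches the equilibrium load at the rate of the average regret.

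**Lemma 2.** *For large $T$ and $T/2\le t\le T$:*
$$\mathbb EV_t(x_*)\le C\rho_T^3\,T^{1-q-\alpha_0},\qquad|||\bar a_t|||^2\le C\rho_T^4\,T^{-\alpha_0}.$$

*Proof.* Let $t_0$ be the first round with $\rho_{t_0}\ge4B^3$. For $t\ge t_0$, (2)–(4) give

$$\langle v(X_t)-A^T\lambda_t,x_t\rangle\le-\tfrac1B\|x_t\|^2-\rho_t\langle a_t-\bar a_t,a_t\rangle+\frac{\rho_t^2}{2t}.$$

Since $\bar a_{t+1}=\bar a_t+\eta_t(a_t-\bar a_t)$, we have

$$\langle a_t-\bar a_t,a_t\rangle=\big(1-\tfrac{\eta_t}2\big)\|a_t-\bar a_t\|^2+\frac{\|\bar a_{t+1}\|^2-\|\bar a_t\|^2}{2\eta_t}.$$

Let $k_t:=w_t\rho_t/(2\eta_t)=t^{1-q}/\rho_t$, and note that $k_t-k_{t-1}\le w_t/\rho_t$. For $\mathcal E_t:=\mathbb EV_t(x_*)+k_{t-1}|||\bar a_t|||^2$, inequality (7) yields

$$\mathcal E_{t+1}\le\mathcal E_t-w_t\Big[\tfrac1B|||x_t|||^2+\tfrac{\rho_t}2|||a_t-\bar a_t|||^2-\tfrac1{\rho_t}|||\bar a_t|||^2\Big]+C\rho_t^2t^{-p-q}.$$

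The bracket is nonnegative, because $\|\bar a_t\|^2\le2B^2\|x_t\|^2+2\|a_t-\bar a_t\|^2$ and $\rho_t\ge4B^3$. Applying (7) to the first $t_0$ rounds gives $\mathcal E_{t_0}\le C$. Finally, $\sum_{t\le T}t^{-p-q}\le\rho_TT^{1-q-\alpha_0}$. Hence $\mathcal E_t\le C\rho_T^3T^{1-q-\alpha_0}$, and both claims follow. ∎

Now fix a large $T$, and write $\rho:=\rho_T$ and $s_0:=\lceil T/2\rceil$. Define

$$\begin{aligned}\varphi(x)&:=\|[Ax-b]_+\|+\tfrac12\|A(x-x_*)\|^2,\\ f(x)&:=\rho\,\varphi(x)+h(x)-\langle v(x_*),x-x_*\rangle,\\ g(x)&:=f(x)+\langle H(x),x-x_*\rangle.\end{aligned}$$

All three vanish at $x_*$. By (4), (6) and $\rho\ge2B$:

$$f\ge\tfrac\rho2\varphi\ge0,\qquad\|A(x-x_*)\|^2\le\tfrac4\rho\,g(x),\qquad\|x-x_*\|^2\le\tfrac1\mu\,g(x).\tag{8}$$

Put $f_t:=\mathbb Ef(X_t)$, $g_t:=\mathbb Eg(X_t)$ and $H_t:=H(X_t)$. For $s_0\le s\le T$ let

$$\sigma_s:=\sum_{t=s}^Tw_t,\qquad W_s:=\sum_{t=s}^Tw_tg_t,\qquad m_s:=\frac1{\sigma_s}\sum_{t=s}^Tw_tH_t.$$

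In this range, $w_T\le w_s\le2w_T$. The next lemma says that the prices make $Z$ negligible.

**Lemma 3.** *There are $\epsilon=C\rho^{-1/2}$ and $\delta=C\rho^6T^{-\alpha_0}$ such that $W_{s_0}\le CTw_T\delta$ and, for $s_0\le s\le T$:*

$$\frac{w_TT^p}{2\gamma}|||x_{T+1}-x_s|||^2+(1-\epsilon)W_s\le\sigma_s\big(f_s+\langle\!\langle x_s,m_s\rangle\!\rangle+\epsilon g_s+\delta\big).\tag{9}$$

*Proof.* Let $s_0\le t\le T$ and $z\in\mathcal X$. We have

$$A^T\lambda_t-v(X_t)=\big[A^T\lambda_t^++\rho_tA^Ta_t+\nabla h(X_t)-v(x_*)\big]+H_t+Z(X_t)-\rho_tA^T\bar a_t.$$

We pair each term with $X_t-z$. By (2), convexity and $\rho-1\le\rho_t\le\rho$, the bracket contributes at least
$$f(X_t)-f(z)-\varphi(X_t)-\rho^2/T,$$
and $\varphi(X_t)\le2g(X_t)/\rho$. By (5) and (8),

$$|\langle Z(X_t),X_t-z\rangle|\le C\rho^{-1/2}\big(g(X_t)+g(z)\big),$$

$$\rho_t|\langle\bar a_t,A(X_t-z)\rangle|\le\rho^2\|\bar a_t\|^2+\tfrac2\rho\big(g(X_t)+g(z)\big).$$

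Altogether,

$$\langle A^T\lambda_t-v(X_t),X_t-z\rangle\ge(1-\epsilon)g(X_t)-f(z)-\langle H_t,z-x_*\rangle-\epsilon g(z)-\rho^2\big(\|\bar a_t\|^2+\tfrac1T\big).$$

Insert this into (7), sum over $t=s,\dots,T$, and apply Lemma 2. For $\mathcal F_s$-measurable $z$ we obtain

$$\mathbb EV_T^+(z)+(1-\epsilon)W_s\le\mathbb EV_s(z)+\sigma_s\big(\mathbb Ef(z)+\langle\!\langle z-x_*,m_s\rangle\!\rangle+\epsilon\,\mathbb Eg(z)+\delta\big).$$

The choice $z=x_*$, $s=s_0$, together with Lemma 2, bounds $W_{s_0}$. For $z=X_s$ we have $V_s(z)=0$, and Proposition 1 gives (9). ∎

## V. Convergence Analysis

We have to bound the share of $W_{s_0}$ that can be concentrated in the last rounds. For this we consider

$$U_s:=W_s-\frac{c}{2L}\,\sigma_s|||m_s|||^2,\qquad c':=c\,\frac{1-2\epsilon}{1+2\epsilon}.$$

**Lemma 4.** *We have $W_s/2\le U_s\le W_s$, and for $s_0\le s<T$:*

$$U_{s+1}\le\Big(1-\frac{c'}{T-s+1}\Big)U_s+w_s\delta.$$

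*Proof.* Let $e_s:=\langle\!\langle H_s,x_s\rangle\!\rangle=g_s-f_s$. By (6),

$$|||H_s|||^2\le L^2|||x_s|||^2\le\tfrac Lc\,e_s.\tag{10}$$

Jensen's inequality then gives

$$\sigma_s|||m_s|||^2\le\tfrac Lc\,W_s,\tag{11}$$

which proves the first claim.

From $|||m_{s+1}-m_s|||^2\ge0$ and $\sigma_{s+1}m_{s+1}=\sigma_sm_s-w_sH_s$ we get

$$\sigma_{s+1}|||m_{s+1}|||^2\ge(\sigma_s+w_s)|||m_s|||^2-2w_s\langle\!\langle m_s,H_s\rangle\!\rangle.$$

Hence $U_s-U_{s+1}\ge w_s\Delta_s$, where

$$\Delta_s:=g_s-\tfrac cL\langle\!\langle m_s,H_s\rangle\!\rangle+\tfrac c{2L}|||m_s|||^2.$$

We bound $\Delta_s$ from below in two ways. First, completing the square and using (10) gives $\Delta_s\ge g_s-\frac c{2L}|||H_s|||^2\ge g_s/2$. Second,

$$\begin{aligned}&\Delta_s-c\Big(f_s+\langle\!\langle x_s,m_s\rangle\!\rangle-\tfrac c{2L}|||m_s|||^2\Big)\\&\qquad=(1-c)f_s+e_s-\tfrac cL\langle\!\langle m_s,H_s+Lx_s\rangle\!\rangle+\tfrac{c(1+c)}{2L}|||m_s|||^2\\&\qquad\ge e_s-\frac{c}{2L(1+c)}|||H_s+Lx_s|||^2\ \ge\ 0.\end{aligned}$$

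The last step holds because (10) implies $|||H_s+Lx_s|||^2\le2L(1+1/c)e_s$.

Now subtract $\frac c{2L}\sigma_s|||m_s|||^2$ from both sides of (9), and use the two bounds and $W_s\le2U_s$. This gives

$$(1-2\epsilon)U_s\le\sigma_s\Big(\frac{1+2\epsilon}{c}\Delta_s+\delta\Big).$$

So $\Delta_s\ge c'U_s/\sigma_s-\delta$. The claim follows from $\sigma_s\le(T-s+1)w_s$. ∎

**Theorem 5.** *Under Assumptions 1–4, the iterates of Algorithm 1 satisfy, for all $T\ge1$:*

$$\mathbb E\|X_{T+1}-x_*\|^2\le e^{C\sqrt{1+\log T}}\;T^{-\alpha}.$$

*Here $\alpha$ is given by (1), and $C$ depends only on $\mu,L,B,\gamma,p,q$.*

*Proof.* The error is at most $B^2$, so we may assume that $T$ is large. Let $n:=\lceil T^p\rceil$ and $t:=T-n+1\ge s_0$. We iterate Lemma 4 from $s_0$ to $t$, using
$$\prod_{j=n+1}^{k}\Big(1-\frac{c'}j\Big)\le\Big(\frac{n+1}{k+1}\Big)^{c'}.$$
With the bound on $W_{s_0}$ from Lemma 3, this yields

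$$W_t\le C\Big(\frac nT\Big)^{c'}W_{s_0}+Cw_T\delta\sum_{k\le T}\Big(\frac nk\Big)^{c'}\le C\rho\,n^{c'}T^{1-c'}w_T\delta.\tag{12}$$

Choose $s\in\{t,\dots,T\}$ with minimal $g_s$. Then $\sigma_sg_s\le\sigma_tg_s\le W_t$, so (8) gives $|||x_s|||^2\le W_t/(\mu nw_T)$. By the Cauchy–Schwarz inequality, (8) and (11), we also have $\sigma_s\langle\!\langle x_s,m_s\rangle\!\rangle\le W_t/c$. Thus (9) gives

$$\frac{w_TT^p}{2\gamma}|||x_{T+1}-x_s|||^2\le\big(2+\tfrac1c\big)W_t+2nw_T\delta.$$

Combining these bounds with (12), we obtain

$$|||x_{T+1}|||^2\le C\Big(\frac{W_t}{nw_T}+\delta\Big)\le C\rho^7\,T^{(1-c')(1-p)-\alpha_0}.$$

Since $c-c'\le C\rho^{-1/2}$, the theorem follows. ∎

**Corollary 6.** *The violation $[AX_T-b]_+$ and the surcharge $\rho_T(AX_T-\bar l_T)$ have mean square at most $T^{-\alpha+o(1)}$. In load-aggregative games, these bounds and Theorem 5 hold with $\alpha=\min\{p,1-q\}$.*

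*Proof.* We have $\|[AX_T-b]_+\|\le B\|x_T\|$ and $AX_T-\bar l_T=a_T-\bar a_T$. Apply Theorem 5, Lemma 2 and Remark 1(c). ∎

## VI. Limits of Price Coordination

### A. The exponent is optimal

The agents constructed next use no priced resource, so no coordinator can influence them. The auxiliary notation of Sections IV and V is no longer in force.

**Proposition 7.** *Let $c=\mu/L<\beta<1$, or $c=\beta=1$. There is $c_0>0$, depending only on $\mu,L,\beta$, with the following property. Let $(\gamma_t)$ and $(\gamma_t')$ be positive sequences, with $(\gamma_t)$ nonincreasing and $\gamma_1\le\mu/L^2$. Fix $T$, and put $\tau:=\sum_{t\le T}\gamma_t$ and $\tau':=\sum_{t\le T}\gamma'_t$.*

*Then there is an instance with $A=0$ and Euclidean regularizers that satisfies Assumptions 1, 3 and 4 with $B=\max\{L+1,1/\mu\}$. Each agent uses one of the two sequences, and surely*

$$\|X_{T+1}-x_*\|^2\ge c_0\min\Big\{1,\ \tau^{1-\beta}\max\Big\{\gamma_T,\frac1{1+\tau'}\Big\}\Big\}.$$

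*Proof.* Suppose first that $c<\beta<1$. We prescribe a trajectory in which a source agent switches on more and more followers, and then build a game that produces it.

*Step 1: the trajectory.* Fix $L'\in(\mu/\beta,L)$ and $k:=\beta/(1-\beta)$. Let

$$\chi(u):=\frac{L'}\beta\big(1-(1+\beta)u^k\big)\quad(0\le u\le1),\qquad\chi(u):=0\quad(u>1).$$

Direct integration gives $\int\chi=\beta L'>\mu$ and $\int\chi^2=L'^2<L^2$.

For a large integer $n$, put $s_t:=n+\sum_{l=t}^T\gamma_l$, $r(s):=n(s_1/s)^{1-\beta}$ and $J:=\lfloor r(n)\rfloor$. Then $J\ge\max\{n,\tau^{1-\beta}/2\}$. For $j\ge1$ and $n\le s\le s_1$ define

$$y_j(s):=\frac{L's}\beta\Big[1-\big(j/r(s)\big)^k\Big]_+,\qquad d_{j,t}:=\frac{y_j(s_t)-y_j(s_{t+1})}{\gamma_t}.$$

The function $y_j$ is continuous and piecewise smooth, with derivative $\chi(j/r(s))$. So $d_{j,t}$ is the mean of $\chi(j/r(s))$ over $[s_{t+1},s_t]$.

Let $\xi_{j,t}:=1$ for $j\le n$, and $\xi_{j,t}:=\min\{1,y_j(s_t)\}$ for $j>n$. We merge the first $n$ coordinates into one:
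$$\xi_{0,t}:=\sqrt n,\qquad d_{0,t}:=\sqrt n\,\bar d_t,\qquad\bar d_t:=\frac1n\sum_{j=1}^nd_{j,t}.$$
Let $\xi_t$ and $d_t$ be the resulting vectors, indexed by $\{0,n+1,\dots,J\}$.

*Step 2: estimates.* We claim that, for $n$ large in terms of $\mu,L,\beta$, we have $\|\xi_{T+1}\|^2\ge J/2$ and, for $t\le T$ and $j>n$:

$$\langle d_t,\xi_t\rangle\ge\mu\|\xi_t\|^2,\qquad\|d_t\|\le L\|\xi_t\|,\tag{13}$$

$$0\le\bar d_t\le L/\beta,\qquad d_{j,t}\le\bar d_t\,\xi_{j,t}.\tag{14}$$

Write $r_t:=r(s_t)\ge n$. On $[s_{t+1},s_t]$ we have $1\le r(s)/r_t\le1+\gamma_1/n$. Consider the unmerged step functions $u\mapsto d_{\lceil ur_t\rceil,t}$ and $u\mapsto\xi_{\lceil ur_t\rceil,t}$. They are uniformly bounded and, for large $n$, supported in $(0,2]$. As $n\to\infty$, they converge to $\chi$ and $\mathbf 1_{(0,1]}$ uniformly outside any neighborhood of $u=1$. This convergence is uniform in $t$, $T$ and the step sizes.

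Merging preserves $\|\xi_t\|$ and $\langle d_t,\xi_t\rangle$, and does not increase $\|d_t\|$. Hence

$$\frac{\|\xi_t\|^2}{r_t}\to1,\qquad\frac{\langle d_t,\xi_t\rangle}{r_t}\to\beta L',\qquad\limsup\frac{\|d_t\|^2}{r_t}\le L'^2.$$

The first limit also holds for $t=T+1$. This proves (13) and the bound on $\xi_{T+1}$.

Since $\chi$ decreases on $[0,1]$, we have $L/\beta\ge\bar d_t\ge\frac1n\sum_{j\le n}\chi(j/n)$, and the last quantity tends to $\beta L'>0$. The second part of (14) is then trivial if $d_{j,t}\le0$. If $d_{j,t}>0$, then $(j/r(s))^k<1/(1+\beta)$ for some $s\in[s_{t+1},s_t]$. For large $n$ this forces $j<r_t$ and $\xi_{j,t}=1$. The monotonicity of $\chi$ now gives $d_{j,t}\le\bar d_t$.

*Step 3: the game.* Let

$$m_t:=\frac{\langle d_t,\xi_t\rangle}{\|\xi_t\|^2},\qquad S_t:=\frac{d_t\xi_t^T-\xi_td_t^T}{\|\xi_t\|^2}.$$

Then $(m_tI+S_t)\xi_t=d_t$ and $m_t^2+\|S_t\|^2=\|d_t\|^2/\|\xi_t\|^2$. By (13) and (14), each pair $(m_t,S_t)$ lies in the convex set

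$$\mathcal K:=\{(m,S):\ m\ge\mu,\ S^T=-S,\ m^2+\|S\|^2\le L^2,\ S_{0j}\ge0\ \ \forall j\}.$$

A *clock* agent has action $\zeta\in[0,1]$, utility $-\mu\zeta^2/2$, initial score $1$ and steps $\gamma_t$. Her actions $\zeta_t$ are strictly decreasing. By linear interpolation, there is a continuous map $\zeta\mapsto(m,S)\in\mathcal K$ on $[0,1]$ with value $(m_t,S_t)$ at $\zeta_t$.

The *source* chooses $\omega$ in the disc of radius $\sqrt n$ around $0\in\mathbb R^2$. The *followers* $j=n+1,\dots,J$ choose $x_j\in[0,1]$, start from the score $y_j(s_1)=0$, and use the steps $\gamma_t$. The utilities are

$$u_0=-\frac{\|\omega\|^2}2\Big(m+\frac1{\sqrt n}\sum_{j>n}S_{0j}x_j\Big),\qquad u_j=-\frac m2x_j^2-x_j\Big(S_{j0}\frac{\|\omega\|^2}{\sqrt n}+\sum_{l>n}S_{jl}x_l\Big).$$

They are concave in the agents' own actions, because $S_{0j}\ge0$. The gradient field of the source and the followers is $-(mI+P^TSP)(\omega,x)$, where $P=\operatorname{diag}(\omega^T/\sqrt n,I)$. The matrix $P^TSP$ is skew and has norm at most $\|S\|$. Hence (3) and (6) hold with $x_*=0$, $\lambda_*=0$, $H=-v$, $h=0$ and $Z=0$.

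Suppose that $\|\omega\|=\sqrt n$ in every round. By induction on $t$, follower $j$ then has score $y_j(s_t)$, action $\xi_{j,t}$ and gradient $-d_{j,t}$, and the source has gradient $-\bar d_t\omega$.

*Step 4: keeping the source on the circle.* There are two ways to do this.

- *A slow source.* She uses $\gamma'_t$, has exact feedback, and starts from the score $\sqrt n(1+L\tau'/\beta)e_1$. By (14), her score does not enter the open disc up to round $T+1$.
- *A noisy source.* She uses $\gamma_t$ and starts from the score $\sqrt ne_1$. Her noise is $\pm\nu_t\omega^\perp$ with independent fair signs, where $\omega^\perp$ is $\omega$ rotated by a right angle and $\gamma_t^2\nu_t^2=1-(1-\gamma_t\bar d_t)^2$. This is well defined, since $\gamma_t\bar d_t\le c/\beta\le1$. Her score stays on the circle, and $\nu_t^2\le2L/(\beta\gamma_T)$.

Finally, multiply all action sets, scores and noises by $a>0$, and replace $v$ by $av(\cdot/a)$. This preserves (3) and (6). For a small constant $c_1$ choose

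$$a^2=c_1\min\Big\{\frac1J,\ \max\Big\{\gamma_T,\frac1{1+\tau'}\Big\}\Big\}.$$

Use the noisy source if the maximum equals $\gamma_T$, and the slow source otherwise. The squared diameter is at most $5Ja^2\le1$. With the slow source, the initial coupling is at most $a^2+a^2n(1+L\tau'/\beta)\le1$. With the noisy source, it is at most $a^2(1+n)\le1$, and the noise variance is at most $2a^2nL/(\beta\gamma_T)\le1$. So the assumptions hold, and $\|X_{T+1}\|^2\ge a^2J/2$.

If $c=\beta=1$, apply Step 4 to the source alone, with $n=J=1$, utility $-\mu\|\omega\|^2/2$ and $\bar d_t=\mu$. ∎

Let $\mathrm{Err}_T$ be the infimum over all price rules of the supremum of $\mathbb E\|X_{T+1}-x_*\|^2$ over all instances satisfying Assumptions 1–4 with given parameters. The numbers of agents and resources are unrestricted.

**Theorem 8.** *Let $B\ge\max\{L+1,1/\mu\}$ and $\gamma\le\mu/L^2$. Then*

$$\mathrm{Err}_T=T^{-\max\{\alpha,0\}+o(1)},$$

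*and Algorithm 1 attains this rate. If $\alpha<0$, then $\inf_T\mathrm{Err}_T>0$.*

*Proof.* The upper bound follows from Theorem 5 and $\mathrm{Err}_T\le B^2$. Proposition 7 with $\gamma_t=\gamma t^{-p}$ and $\gamma'_t=\gamma t^{-q}$ bounds $\mathrm{Err}_T$ from below by a constant times $\min\{1,T^{(1-\beta)(1-p)-\alpha_0}\}$. Take $\beta$ arbitrarily close to $c$. ∎

**Remark 3.** The best exponents are $p=q=1/2$, which give $\alpha=c/2$. No other common nonincreasing schedule with $\gamma_1\le\mu/L^2$ has a better exponent. Indeed, suppose that the worst-case error is $O(T^{-a})$ with $0<a<1$, and let $\tau_T:=\sum_{t\le T}\gamma_t$. Proposition 7 with $\gamma'_t=\gamma_t$ gives $\tau_T^{-\beta}=O(T^{-a})$ and $\gamma_T\tau_T^{1-\beta}=O(T^{-a})$. Summing the second bound gives $\tau_T^{2-\beta}=O(T^{1-a})$. Together with the first, this forces $a\le\beta/2$.

### B. Slack resources have to be priced

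Penalty rules and projected dual updates started at zero, including the update of [1], post the price zero as long as no resource has been overloaded. We now show that this is not enough, even in linear load-aggregative games.

Each agent below mixes two pure actions by the logit choice $x=1/(1+e^{-y})$. To keep $B$ independent of $N$, we multiply actions and scores by $N^{-1/2}$. This corresponds to the regularizer $\psi(\sqrt Nx)/N$, where $\psi$ is the negative binary entropy. The squared norm is then the squared error per capita.

**Theorem 9.** *Let $\kappa\ge20$, $\gamma>0$ and $0\le p\le q<1$. There is $c_0>0$ such that, for every large $T$, there is a game of logit learners with exact feedback and nonpositive initial scores that has the following properties.*

1. *The field $v$ is linear, $\kappa^{-1}$-strongly monotone and $1$-Lipschitz. Moreover, $x_*=0$ and $Ax<b$ on $\mathcal X$.*
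2. *Assumptions 1–4 hold with $B=\kappa$ and $c=1$. Hence Algorithm 1 has error at most $T^{-\alpha_0+o(1)}$.*
3. *With zero prices, $\|X_{T+1}-x_*\|^2\ge c_0\min\{1,\ T^{(1-7/\kappa)(1-p)-(1-q)}\}$.*

In particular, for any $p<q$ and large $\kappa$, the error under zero prices is bounded away from zero.

*Proof.* We work with the unscaled actions in $[0,1]$. Put

$$\mu_0:=\frac{1.01}\kappa,\quad\nu:=0.49,\quad z_0:=\frac{3\mu_0}\nu,\quad z:=\frac{6.2}\kappa,\quad K:=(\log T)^2,$$

so that $z_0<z\le0.31$. The agents form groups whose members have equal scores. A group is *on* if its score is at least $K$, and *off* if its score is at most $-K$. Its action is then within $e^{-K}$ of $1$ or $0$, respectively.

*Step 1: the game.* Agent $i$ has utility $-\mu_0x_i^2/2+x_i\pi_i$, where $\pi_i$ is a linear function of the mean actions of other groups. Let $N_*:=\lceil(100\kappa)^2\rceil$ and $a:=1+2(K+1)/\gamma$. The integers $n$ and $m$ are chosen below.

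| Group | Size | Steps | Mean action | $\pi_i$ |
|---|---|---|---|---|
| starter | $N_S$ | $\gamma t^{-q}$ | $\omega$ | $0$ |
| $D_j$, $0\le j\le n$ | $N_*9^{n-j}$ | $\gamma t^{-q}$ | $d_j$ | $a\omega+3\nu d_{j-1}-\frac\nu3d_{j+1}$ |
| $G_j$, $1\le j\le m$ | $9^j$ | $\gamma t^{-p}$ | $\xi_j$ | $\frac\nu3\xi_{j-1}-3\nu\xi_{j+1}$ |

Here $d_{-1}=d_{n+1}=\xi_{m+1}=0$, $G_0:=D_n$ and $\xi_0:=d_n$.

A link of weight $w$ from a group of size $N'$ to a group of size $N''$ has operator norm $|w|\sqrt{N''/N'}$. So the links inside the two chains form a skew operator of norm at most $2\nu$. The link from $D_n$ to $G_1$ has norm at most $0.005/\kappa$. The same holds for all links from the starter together, for a suitable $N_S=O(K^29^n)$. Hence $v$ is $\kappa^{-1}$-strongly monotone, with Lipschitz constant at most $\sqrt{\mu_0^2+4\nu^2}+0.01/\kappa\le1$.

In the scaled game, let the rows of $A$ be the normalized indicator vectors of the groups, and let $b=(2,\dots,2)$. Take $h=0$, $H(x)=\mu_0x$ and $Z=-v-H$. Then $\|Z(x)\|\le\|Ax\|$, and nonpositive initial scores give an initial coupling of at most $\log2$. This proves 1 and 2. From now on all prices are zero.

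*Step 2: the slow chain.* The starter and all $D_j$ begin with score $0$. By the choice of $a$, every $D_j$ has score at least $K+1$ in round $2$. Let $\tau'_t:=\sum_{l=2}^{t-1}\gamma l^{-q}$ and $\varrho:=9/(1+z)$.

We claim that $D_j$ is on in every round $t\ge2$ with $\tau'_t\le\varrho^j$. For $j=0$ this follows from $\mu_0+\nu/3\le1$. If it holds for $j-1$, the score of $D_j$ is at least

$$K+1+\tfrac\nu3\Big(9(1-e^{-K})\min\{\tau'_t,\varrho^{j-1}\}-(1+z_0)\tau'_t\Big).$$

For $\tau'_t\le\varrho^j$ the minimum is at least $\tau'_t/\varrho$, so the bracket is nonnegative for large $T$. This proves the claim. Let $n$ be minimal with $\varrho^n\ge\tau'_{T+1}$. Then $G_0=D_n$ is on in rounds $2,\dots,T+1$.

*Step 3: the fast chain.* Let $s_t:=\sum_{l=t}^T\gamma l^{-p}$ and $\sigma_j:=((1-z)/9)^js_1$. Let $m$ be maximal with $\sigma_m\ge K^2$. Put $\Delta:=10K/\nu$ and $\Delta_j:=(j+1)\Delta$. Since $m=O(\log T)$, we have $\Delta_{m+1}=o(K^2)$.

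For $j\ge1$, group $G_j$ starts from the score $-\frac\nu3(\sigma_{j-1}-\sigma_j)$. With $I_{j,t}:=\sum_{l<t}\gamma l^{-p}\xi_{j,l}$, its score in round $t$ is $\frac\nu3y_{j,t}$, where

$$y_{j,t}=\sigma_j-\sigma_{j-1}+I_{j-1,t}-z_0I_{j,t}-9I_{j+1,t}.\tag{15}$$

We use throughout that $s_1e^{-K}\le1$.

*(i) $G_j$ is off whenever $s_t\ge\sigma_j+\Delta_j$.* This statement implies

$$I_{j,t}\le[\sigma_j+\Delta_j-s_t]_++1.\tag{16}$$

It is vacuous for $j=0$. If it holds for $j-1$, then (15) and (16) give $y_{j,t}\le1-\Delta\le-3K/\nu$ for $s_t\ge\sigma_j+\Delta_j$. So it holds for all $j$.

*(ii) $G_j$ is on whenever $s_t\le\sigma_j-\Delta_j$.* This holds for $j=0$ by Step 2. Assume it for $j-1$. Then $I_{j-1,t}\ge\sigma_{j-1}-\Delta_{j-1}-s_t-\gamma-1$. If $G_j$ was off in all rounds before $t$, and $s_t\ge\sigma_{j+1}+\Delta_{j+1}$, then (15) and (16) give
$$y_{j,t}\ge\sigma_j-\Delta_{j-1}-s_t-\gamma-11.$$
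So there is a first round $t_j$ in which $G_j$ is not off, and it satisfies
$$\sigma_j-\Delta_{j-1}-2\gamma-11\le s_{t_j}<\sigma_j+\Delta_j.$$

From round $t_j$ onward, $G_{j-1}$ is on. Thus, for $t\ge t_j$,

$$y_{j,t}\ge-\frac{3K}\nu+(1-z_0)(s_{t_j}-s_t)-9[\sigma_{j+1}+\Delta_{j+1}-s_t]_+-10.$$

The right side is concave in $s_t$. At $s_t=\sigma_j-\Delta_j$ it is at least $-3K/\nu+0.69\Delta-O(1)$. At $s_t=0$ it is at least $(z-z_0)\sigma_j-o(K^2)$. Both values exceed $3K/\nu$ for large $T$, which proves (ii).

*Step 4: counting.* By (ii), $G_m$ is on in round $T+1$. Since $N=O(9^m+K^29^n)$, the squared error per capita is at least a constant times $\min\{1,9^{m-n}/K^2\}$. We have $9^m=T^{(1-p)e_-+o(1)}$ and $9^n=T^{(1-q)e_++o(1)}$, where
$$e_\pm:=\frac{\log9}{\log9-\log(1\pm z)}.$$
For $z\le0.31$,

$$e_+-1\le\frac z{\log9-z}\le0.53z,\qquad1-e_-\le\frac z{(1-z)\log9+z}\le0.55z.$$

As $1-q\le1-p$, it follows that
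$$(1-p)e_--(1-q)e_+\ge(1-1.08z)(1-p)-(1-q).$$
Since $1.08z<7/\kappa$, statement 3 follows. ∎

## VII. Discussions and Outlooks

We have determined the optimal exponent for leading mirror ascent learners to a strongly stable equilibrium by prices. For $p\ge1/2$, the tolerance for unequal step sizes has a simple form. Uniform convergence is possible if $(1-q)/(1-p)>1-c$, and impossible if the inequality is strictly reversed. If the agents interact only through the loads, damped prices remove this restriction.

The results concern exponents that are uniform over a class of games. As in [6], the hard game depends on the horizon. The constant in Theorem 5 is large, because the parameter-free gain $\rho_t$ grows slowly. We do not decide whether $\mathrm{Err}_T\to0$ on the boundary $\alpha=0$.

The games of Proposition 7 are strongly stable but need not be monotone. Taking $A=0$ in Theorem 9 shows that, for $p\ge1-q$ and $c\le1/20$, the lower bound persists for linear strongly monotone games with $7c$ in place of $c$. The exact factor for that subclass remains open. It would also be interesting to know what can be achieved when rebates are forbidden, and when the agents choose their step sizes adaptively.
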